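# Critical entropy and worst-case uniform rates for averages and local linear estimators with strongly mixing functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ heterogeneously distributed observations whose strong mixing coefficients are $O(k^{-a})$. We determine how many averages of bounded functions such a sample controls simultaneously. The critical number is $n^{(a/2)\log_2 n}$, whereas a union bound over the Fuk–Nagaev inequality stops at $n^a$. Suppose that the number of functions is the $\theta$-th power of the critical one. For $0<\theta<1$ and $a\ge1$, the worst-case uniform error is $n^{-\kappa+o(1)}$ with $\kappa=\min\{\tfrac12\sqrt{1-\theta},\,1-\sqrt\theta\}$. For $\theta>1$, uniform convergence can fail. We find the exponent for every $a>0$ and for summands of small variance, and stationary sequences attain all our lower bounds.

For the functional local linear estimator with small ball probability $\phi$, the critical Kolmogorov entropy is $a(\ln n\phi)^2/(2\ln2)$. Below it we obtain the worst-case exponent of the uniform almost complete rate. This requires $a>3$, $\phi\ge n^{-(a-3)/(a+1)}$, a Lipschitz kernel, a nondegenerate local design, and moment and joint small ball conditions. Finally, for $a\ge1$ the minimax exponent for a bounded mean vector is $\tfrac12\sqrt{1-\theta}$, so the sample mean is suboptimal when $9/25<\theta<1$.

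**Keywords:** Strong mixing; Kolmogorov entropy; Uniform convergence; Local linear estimator; Functional data; Fuk–Nagaev inequality.

**MSC2020:** 62G20, 62G08, 62R10, 60E15.

## 1 Introduction

Uniform rates in functional nonparametric regression are usually obtained by covering a compact set with $N$ balls and controlling $N$ kernel averages at once (Ferraty and Vieu, 2006; Ferraty et al., 2010). For independent data, $\ln N$ may be almost as large as the local sample size. The same scheme was applied to the local linear estimator of Barrientos-Marin et al. (2010) under strong mixing by Leulmi and Messaci (2018), and to heterogeneous data by Matsuoka and Torrent (2026).

The last paper proves its pointwise theorem under arithmetic mixing, $\alpha(k)=O(k^{-a})$ with $a>3$. Its uniform theorem asks for geometric mixing and for an entropy $\ln N$ of order $\ln n$. The reason is the Fuk–Nagaev inequality (Rio, 2017, Theorem 6.2). At level $x$, that inequality contains a term of order roughly $nx^{-(a+1)}$, and the union bound multiplies this term by $N$.

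This obstacle is common. Andrews and Pollard (1994), Hansen (2008) and Scholze and Steland (2024) treat arithmetic mixing for classes of polynomial complexity, with an exponent $a$ that grows with the complexity. Larger classes are handled under exponential-type mixing (Chang et al., 2024; see also arXiv:2612.26461), or by coupling under absolute regularity (Yu, 1994). Absolute regularity is restrictive in high dimension (Han and Wu, 2019). To our knowledge, the largest $N$ that arithmetic strong mixing can support has not been determined.

This paper determines that number, and the worst-case rate below it, up to factors $n^{o(1)}$ in the rate. The polynomial term of the Fuk–Nagaev inequality turns out to be paid only once, and not $N$ times. The real limit is
$$\ln N\approx\Lambda_n:=\frac{a}{2\ln 2}(\ln n)^2 .$$
As a consequence, dependence does slow the uniform rate of the local linear estimator. This can happen even when all joint small ball probabilities have the same order as under independence.

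The proofs build on several known ideas. Bradley (1990) showed that strong mixing amounts to $\rho$-mixing outside small sets. We use a quantitative form of this fact, obtained from Grothendieck's theorem; that theorem was applied to mixing by Dehling and Philipp (1982). We combine it with a splitting argument in the manner of Hoffmann-Jørgensen (1974). The main new step is an induction over time scales showing that the small sets do not cluster. The lower bounds use the tensorization of maximal correlation (Witsenhausen, 1975).

Sec. 2 describes the model. Sec. 3 lists the assumptions and states the results for partial sums and for the local linear estimator. Sec. 4 treats mean vectors, and Sec. 5 concludes. Appendix A contains the auxiliary results, Appendix B the main proofs, and Appendix C a comparison with previous work.

## 2 Model and estimation

Write $[n]=\{1,\dots,n\}$. Let $(Y_i,\chi_i)$, $i\in[n]$, take values in $\mathbb R\times\mathscr F$, where $(\mathscr F,d)$ is a semimetric space. Suppose that
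$$\varphi(Y_i)=m_\varphi(\chi_i)+\epsilon_i,\qquad E(\epsilon_i\mid\chi_i)=0,$$
for a known Borel function $\varphi$. The pairs need not be independent or identically distributed.

Given a kernel $K$, a bandwidth $h=h_n$ and a locating function $\beta:\mathscr F^2\to\mathbb R$, put $K_i(x)=K(d(\chi_i,x)/h)$ and $z_i(x)=(1,\beta(\chi_i,x)/h)^\top$. The local linear estimator is the intercept of the weighted least squares fit:
$$\hat m_\varphi(x)=(1,0)\,\hat M(x)^{-1}\frac1{n\phi}\sum_{i=1}^nK_i(x)z_i(x)\varphi(Y_i),\qquad \hat M(x)=\frac1{n\phi}\sum_{i=1}^nK_i(x)z_i(x)z_i(x)^\top. \tag{1}$$
The factor $\phi=\phi_n$ cancels in (1) and is specified in H5 below. We set $\hat m_\varphi(x)=0$ if $\hat M(x)$ is singular.

On a finite net of points $x$, the estimator is a function of finitely many partial sums. We therefore study maxima of partial sums first.

## 3 Asymptotics

### 3.1 Preliminaries

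**Definition 1 (Strong mixing).** For two $\sigma$-fields, $\alpha(\mathcal A,\mathcal B)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal A$ and $B\in\mathcal B$. The coefficients of a sequence $(X_i)$ are $\alpha(k)=\sup_t\alpha(\sigma(X_i:i\le t),\sigma(X_i:i\ge t+k))$.

**Definition 2 (Almost complete order).** We write $W_n=O_{a.co.}(r_n)$ if $\sum_nP(|W_n|>Cr_n)<\infty$ for some $C$.

**Definition 3 (Entropy).** $\Phi_S(r)$ is the logarithm of the least number of closed balls of radius $r$, centered in $S$, that cover $S$.

We use the notation
$$\phi_{x,i}(h)=P(d(\chi_i,x)\le h),\qquad\Psi_{x,i,j}(h)=P(d(\chi_i,x)\le h,\ d(\chi_j,x)\le h).$$
Laws, functions and sets may depend on $n$, but the constants in the assumptions do not. The letters $c$ and $C$ denote positive constants whose values may change.

### 3.2 Maxima of partial sums

Let $X_1,\dots,X_n$ be random elements of any measurable space. For $j\in[N]$, let $Z_{ij}$ be a real function of $X_i$, and put $S_j=\sum_{i=1}^nZ_{ij}$.

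**Assumptions**

- **A1.** $\alpha(k)\le Ak^{-a}$ for all $k\ge1$, where $a,A>0$.
- **A2.** $EZ_{ij}=0$ and $|Z_{ij}|\le1$.
- **A3.** Either $\nu=0$, or $0<\nu<1$ and $\operatorname{Var}(\sum_{i\in I}Z_{ij})\le A|I|n^{-\nu}$ for every $j$ and every interval $I\subseteq[n]$.
- **A4.** $\limsup_n(\ln N)/\Lambda_n\le\theta$.

Assumption A3 is empty when $\nu=0$. Positive values of $\nu$ serve for kernel sums. For $0\le\theta\le1$, define
$$v(\theta)=\max\Big\{\sqrt\theta,\quad 1-\frac{\nu+\sqrt{1-\theta}}2,\quad 1-\frac a{a+1}\sqrt{1-\theta}\Big\}. \tag{2}$$

**Theorem 1.** *Let A1–A4 hold with $0\le\theta<1$. For every $v>v(\theta)$, every $\varepsilon>0$ and all large $n$,*
$$P\Big(\max_{j\le N}|S_j|\ge n^v\Big)\le n^{1-(a+1)v+\varepsilon}.$$

Since $v(\theta)\ge1/(a+1)$, the bound tends to zero for small $\varepsilon$. Up to $n^\varepsilon$, it is the Fuk–Nagaev term for a single sum, although $N$ may exceed every power of $n$. The next result shows that $v(\theta)$ cannot be lowered.

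**Theorem 2.** *Let $a>0$, $0\le\nu<1$, $\theta>0$ and $N=\lceil e^{\theta\Lambda_n}\rceil$. In each case below there is, for every large $n$, a strictly stationary sequence $X_i=(Z_{ij})_{j\le N}$ that satisfies A1–A3 with $A=2$ and has the stated property.*

*(i) If $\theta\le1$ and $v<v(\theta)$, then $P(\max_jS_j\ge n^v)\to1$.*

*(ii) If $\theta>1$, then $P(\max_jS_j\ge n/3)\to1$.*

The three terms of (2) correspond to three behaviors of the worst coordinate. It may contain one long run of ones. It may drift slightly throughout the sample. Or it may keep the same sign over many short runs.

**Corollary 1.** *Under A1, A2 and A4, $\max_j|S_j|/n\to0$ in probability if $\theta<1$, and this can fail if $\theta>1$. If $a\ge1$ and $0<\theta<1$, the worst-case order of $\max_j|S_j|/n$ in probability is $n^{-\kappa+o(1)}$, where*
$$\kappa=\begin{cases}\tfrac12\sqrt{1-\theta},&\theta\le9/25,\\ 1-\sqrt\theta,&\theta\ge9/25.\end{cases}$$

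This is the case $\nu=0$ of Theorems 1 and 2.

### 3.3 Uniform consistency

Let $S\subseteq\mathscr F$ be compact. The following conditions are required uniformly in $x,x'\in S$, $z\in\mathscr F$ and $i\ne j$.

**Assumptions**

- **H1.** The sequence $(Y_i,\chi_i)$ satisfies A1 with $a>3$.
- **H2.** For some $b>0$, $|m_\varphi(z)-m_\varphi(x)|\le Cd(z,x)^b$ whenever $d(z,x)\le h$. For every $q\ge1$, $E|\epsilon_i|^q\le C_q$.
- **H3.** $|\beta(z,x)|\le Cd(z,x)$ and $|\beta(z,x)-\beta(z,x')|\le Cd(x,x')$.
- **H4.** $K$ is nonnegative, Lipschitz on $[0,\infty)$, and zero on $[1,\infty)$.
- **H5.** $\phi_{x,i}(h)\le C\phi$, where $\phi=n^{-\nu+o(1)}\le1$ and $0\le\nu\le(a-3)/(a+1)$. If $\nu>0$, then also $\Psi_{x,i,j}(h)\le C\phi^{3/2}$.
- **H6.** The smallest eigenvalue of $E\hat M(x)$ is at least $\lambda_n$, where $\lambda_n=n^{-o(1)}$.
- **H7.** $\limsup_n\Phi_S(h/n)/\Lambda_n\le\theta$.

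Assumption H4 covers the triangle, quadratic and cubic kernels. H6 says that a local line is identifiable. H7 holds with $\theta=0$ whenever the entropy is $O(\ln n)$. An entropy of order $\ln^2(1/r)$, which leads to $\theta>0$, is typical of bounded sets of analytic curves (Kolmogorov and Tikhomirov, 1959).

For $0\le\theta<(1-\nu)^2$, define
$$\kappa(\theta)=\min\Big\{\frac{\sqrt{1-\theta}-\nu}{2},\ 1-\nu-\sqrt\theta\Big\}>0 .$$

**Theorem 3.** *Let H1–H7 hold with $0\le\theta<(1-\nu)^2$. For every $\varepsilon>0$,*
$$\sup_{x\in S}|\hat m_\varphi(x)-m_\varphi(x)|=O_{a.co.}\big(\lambda_n^{-1/2}h^b+n^{-\kappa(\theta)+\varepsilon}\big).$$

**Theorem 4.** *Let $a>3$, $0\le\nu\le(a-3)/(a+1)$, $\theta>0$ and $\varepsilon>0$. Take $\mathscr F=C[0,1]$ with the supremum distance, $\beta=d$, the quadratic kernel and any bandwidths. For large $n$, there are strictly stationary models and sets $S$, depending on $n$, with the following properties. They satisfy H1–H7 with $m_\varphi=0$, $|\epsilon_i|=1$, $\phi=n^{-\nu}$ and constant $\lambda_n$. They satisfy $c\phi^2\le\Psi_{x,i,j}(h)\le C\phi^2$ for $x\in S$ and $i\neq j$. With probability tending to one,*
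$$\sup_{x\in S}|\hat m_\varphi(x)-m_\varphi(x)|\ge\begin{cases}n^{-\kappa(\theta)-\varepsilon},&\theta<(1-\nu)^2,\\ c,&\theta>(1-\nu)^2.\end{cases}$$

At $\theta=0$, the stochastic term in Theorem 3 is $(n\phi)^{-1/2}$ up to an arbitrarily small power of $n$. Hence every entropy $o((\ln n)^2)$ leaves the exponent of independent data unchanged. For larger entropies the worst-case exponent decreases. It reaches zero at
$$(1-\nu)^2\Lambda_n\sim\frac{a}{2\ln2}(\ln n\phi)^2 .$$

## 4 Application to the estimation of a mean vector

Is the limit $\Lambda_n$ only a defect of averaging? To answer this, let $X_i\in[-1,1]^N$ have a common mean $\mu$ and satisfy A1. An example is a bounded curve recorded on a grid of $N$ points. Put
$$\omega=\max\{1/2,\ 1/(1+a)\}.$$
Split the sample into consecutive blocks of length $\ell$, discarding an incomplete last block. Let $\tilde\mu$ be the coordinatewise median of the block means. Estimators of this classical type were recently studied under strong mixing by Lovas and Tukora (2026).

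**Theorem 5.** *Let $a>0$, $A\ge1$, $\varepsilon>0$ and $N=\lceil e^{\theta\Lambda_n}\rceil$.*

*(i) If $0<\theta<1$, there are block lengths, depending only on $n,a,\theta,\varepsilon$, such that under A1*
$$P\big(\|\tilde\mu-\mu\|_\infty>n^{-(1-\omega)\sqrt{1-\theta}+\varepsilon}\big)\to0 .$$

*(ii) If $0<\theta<1$, every estimator $\hat\mu$ satisfies*
$$\sup P\big(\|\hat\mu-\mu\|_\infty\ge n^{-(1-\omega)\sqrt{1-\theta}-\varepsilon}\big)\ge\tfrac12-o(1),$$
*where the supremum is over strictly stationary sequences in $[-1,1]^N$ satisfying A1. If $\theta>1$, the same holds with the threshold $1/4$.*

For $a\ge1$, the minimax error is thus the standard error of an average of $n^{\sqrt{1-\theta}+o(1)}$ independent observations. By Corollary 1, the sample mean attains this exponent if and only if $\theta\le9/25$.

## 5 Conclusion

Arithmetic strong mixing supports uniform convergence of bounded averages up to the entropy $\Lambda_n$. Beyond it, no estimator of a mean vector is uniformly consistent. Under H1–H6, the local linear estimator has the same threshold with $n\phi$ in place of $n$.

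Our rates are exact in the exponent only. We have not determined the logarithmic factors, or whether consistency holds at the critical value of $\theta$. Theorem 4 concerns the estimator (1) and is not a lower bound for all regression estimators.

## Appendix A: Auxiliary results

We use three published results.

- **Covariance inequality** (see Rio, 2017, Chapter 1). $|\operatorname{Cov}(U,V)|\le4\alpha(\sigma(U),\sigma(V))\|U\|_\infty\|V\|_\infty$.
- **Grothendieck's theorem** (Pisier, 2012, Sec. 2). Let a finite real matrix satisfy $|\sum c_{xy}s_xt_y|\le M$ whenever all $|s_x|,|t_y|\le1$. Then there are probability vectors $\lambda,\lambda'$ such that, for all real $s,t$,
$$\Big|\sum c_{xy}s_xt_y\Big|\le2M\Big(\sum\lambda_xs_x^2\Big)^{1/2}\Big(\sum\lambda'_yt_y^2\Big)^{1/2}.$$
- **Tensorization** (Witsenhausen, 1975). Let $\rho(U,V)$ be the supremum of correlations between square integrable functions of $U$ and of $V$. If the pairs $(U_j,V_j)$, $j\le N$, are independent, then $\rho((U_j)_j,(V_j)_j)=\max_j\rho(U_j,V_j)$.

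### Lemmas

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be finite $\sigma$-fields with $\alpha(\mathcal A,\mathcal B)\le\alpha$, and let $\delta>0$. There are $G\in\mathcal A$ and $G'\in\mathcal B$, each of probability at least $1-\delta$, such that*
$$P(A\cap B)\le P(A)P(B)+\frac{8\alpha}\delta\sqrt{P(A)P(B)}$$
*for all $A\in\mathcal A$ and $B\in\mathcal B$ with $A\subseteq G$ and $B\subseteq G'$.*

*Proof.* Apply Grothendieck's theorem, with $M=4\alpha$, to $c_{xy}=P(x\cap y)-P(x)P(y)$, where $x$ and $y$ run over the atoms. Let $G$ be the union of the atoms with $\delta\lambda_x\le P(x)$, and define $G'$ likewise. Then $P(G^c)\le\delta$, and $\sum_{x\subseteq A}\lambda_x\le P(A)/\delta$ for $A\subseteq G$. Take for $s$ and $t$ the indicators of $A$ and $B$. ∎

For an integer $R$, put $L=(\ln R)^2/\ln2$.

**Lemma 2.** *Fix $\sigma\in(0,1]$ and $g\ge4$, and let $R\ge R_0(\sigma,g)$. Let $\mathcal G_1,\dots,\mathcal G_R$ be finite $\sigma$-fields with $\alpha(\bigvee_{t<c}\mathcal G_t,\bigvee_{t>c}\mathcal G_t)\le\alpha$ for all $c$. Let $\delta>0$ satisfy $16R^3\alpha/\delta\le R^{-g}$.*

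*There is an event $G\in\bigvee_t\mathcal G_t$, not depending on $\sigma$, with $P(G^c)\le\delta$ and the following property. For all events $W_t\in\mathcal G_t$ with $P(W_t)\le p\le R^{-3}$,*
$$P\Big(G,\ \sum_t1_{W_t}\ge R^\sigma/2\Big)\le p\,e^{-\sigma(g-3)L}.$$

*Proof.* For each triple $s<c<t$ in $[R]$, apply Lemma 1, with $\delta/(2R^3)$, to the $\sigma$-fields generated over $[s,c-1]$ and over $[c+1,t]$. Call the resulting events $G_{sct}$ and $G'_{sct}$. For an interval $I$, let $G_I$ be the intersection of all these events with $[s,t]\subseteq I$. Put $G=G_{[R]}$, so that $P(G^c)\le\delta$. Define
$$A_r(I)=G_I\cap\Big\{\sum_{t\in I}1_{W_t}\ge2^{r+1}-1\Big\}\in\bigvee_{t\in I}\mathcal G_t .$$

Splitting at the position $c$ of the $2^{r+1}$-th occurrence gives
$$A_{r+1}([s,t])\subseteq\bigcup_{s<c<t}\big(A_r([s,c-1])\cap G_{sct}\big)\cap\big(A_r([c+1,t])\cap G'_{sct}\big).$$
By Lemma 1 and induction, $P(A_r(I))\le p_r$ for every $I$, where
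$$p_0=Rp\le R^{-2},\qquad p_{r+1}=Rp_r(p_r+R^{-g}).$$

For $R\ge4$ we get $p_{r+1}\le R^{-1/2}p_r$ for all $r$. So for $r\ge2g$ we have $p_r\le R^{-g}$, and then $p_{r+1}\le R^{2-g}p_r$. Hence $p_r\le Rp\,R^{-(g-2)(r-2g-1)}$ for $r\ge2g+1$. Take $r=\lfloor\sigma\log_2R\rfloor-2$. The bound becomes $p\exp\{-\sigma(g-2)L+O(\ln R)\}$. ∎

**Lemma 3.** *Under A1 and A2, every interval $I$ satisfies $E|\sum_{i\in I}Z_{ij}|\le C|I|^\omega\sqrt{\ln(2|I|)}$.*

*Proof.* The variance of the sum is at most $|I|(1+8\sum_{k<|I|}\alpha(k))$. This settles the case $a\ge1$.

For $a<1$, cut $I$ into blocks of length $q=\lceil|I|^{1/(1+a)}\rceil$, the last one possibly shorter. Let $U_1,U_2,\dots$ be the sums over the blocks of one parity, and put $D_k=E(U_k\mid U_1,\dots,U_{k-1})$. Then
$$E|D_k|=\operatorname{Cov}(U_k,\operatorname{sign}D_k)\le4q\alpha(q).$$
The variables $U_k-D_k$ are orthogonal, with second moments at most $Cq^{2-a}$. Therefore
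$$E\Big|\sum_kU_k\Big|\le C\big(|I|q^{-a}+\sqrt{|I|q^{1-a}}\big)\le Cq.\qquad∎$$

### Propositions

*The induction over scales.* Fix integers $0\le k_0<J$, and let $X_1,\dots,X_{R^J}$ satisfy A1. An *interval of level $k$* is a set of the form $((t-1)R^k,tR^k]\subseteq[R^J]$. It has $R$ *children* of level $k-1$.

Let $f:[k_0,J]\to\mathbb R$ be nondecreasing and $\omega$-Lipschitz, with $f(k_0)=k_0$ and $f(s)\ge s/(1+a)$. Consider a finite family of arrays $(S_I)$, indexed by the intervals of levels $k_0,\dots,J$. For $I$ of level $k$, assume that:

- $S_I$ is a function of $(X_i)_{i\in I}$ taking finitely many values;
- $S_I$ is the sum of its values on the children of $I$, if $k>k_0$;
- $|S_I|\le R^k$ and $E|S_I|\le R^{f(k)+1}$.

Let $\mathcal F_I$ be the finite $\sigma$-field generated by all $S_{I'}$ with $I'\subseteq I$, over all arrays in the family. Define
$$c(k,v)=\inf\Big\{\frac a2(t^2-s^2):\ k_0\le s\le t\le k,\ \ f(s)+t-s\ge v\Big\}.$$
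This is zero for $v\le f(k)$ and infinite for $v>k$. For $v\le k$, $y\ge0$ and $0\le\sigma\le1$,
$$c(k,v)\le c(k,v-y)+\frac{aky}{1-\omega},\qquad c(k,v)\le c(k-1,v-\sigma)+a\sigma k, \tag{3}$$
where the second inequality requires $k>k_0$.

To prove the first, take a feasible pair for $v-y$, raise $t$ towards $k$, and then lower $s$ towards $k_0$. The quantity $f(s)+t-s$ grows at rate at least $1-\omega$ until it reaches $k$, while the objective grows at rate at most $ak$. To prove the second, replace $t$ by $t+\sigma$.

**Proposition 1.** *Put $\tau=1/J$ and $B_1=2a+9$. There is $B_2$, depending only on $a$, with the following property. Let $k\in\{k_0,\dots,J\}$, $v\in\mathbb R$ and*
$$0\le u\le(a+1)v-k-B_1(1+k\tau). \tag{4}$$
*Let $R\ge R_0(a,A,J,k,u,v)$. Then each interval $I$ of level $k$ has an event $G\in\mathcal F_I$ with $P(G^c)\le R^{-u}$ such that every array in the family satisfies*
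$$P(G,\ |S_I|>R^v)\le\exp\{-(c(k,v)-u-B_2k)L\}. \tag{5}$$

*Proof.* Set $B_3=2B_1+7$ and $B_2=a(B_3+2)/(1-\omega)+a+12$. Write $\Gamma=c(k,v)-u-B_2k$. We use induction on $k$.

If $v\ge k$, the event in (5) is empty. If $v<k$ and $v\le f(k)+B_3$, then $\Gamma\le0$ by (3). These trivial cases cover $k=k_0$. So assume that $k>k_0$ and $f(k)+B_3<v<k$. Let $I_1,\dots,I_R$ be the children of $I$.

*Step 1: how many children are large.* For $\sigma\in\{0,\tau,\dots,1-\tau\}$, put $v_\sigma=v-\sigma-2\tau$. Let $E_\sigma$ be the event that $|S_{I_t}|>R^{v_\sigma}$ for at least $R^\sigma$ children.

Suppose that no $E_\sigma$ occurs, and rank the $|S_{I_t}|$ in decreasing order. Those with rank in $[R^\sigma,R^{\sigma+\tau}]$ sum to at most $R^{v-\tau}$. Hence $|S_I|\le JR^{v-\tau}\le R^v$ for large $R$. It therefore suffices to bound the events $E_\sigma$. By (3),
$$c(k-1,v_\sigma)\ge c(k,v)-a\sigma k-\frac{2a}{1-\omega}. \tag{6}$$

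*Step 2: the case $\sigma=0$.* The pair $(v_0,u+1+\tau)$ satisfies (4) at level $k-1$, because $B_1\ge2a+3$. Apply the induction hypothesis to each child, and discard the complements of the resulting events. Their total probability is at most $R^{-u-\tau}$. By (6), the remaining part of $E_0$ has probability at most
$$R\exp\{-(c(k-1,v_0)-u-2-B_2(k-1))L\}\le e^{-(\Gamma+1)L}.$$

*Step 3: the case $\sigma\ge\tau$.* We have $v_\sigma>f(k)+B_3-3$ and $(a+1)f(k)\ge k$. So the pair $(v_\sigma,3)$ satisfies (4) at level $k-1$. Let $G_t\in\mathcal F_{I_t}$ be the corresponding events, with $P(G_t^c)\le R^{-3}$. Put $W_t=G_t\cap\{|S_{I_t}|>R^{v_\sigma}\}$. Markov's inequality and the induction hypothesis give
$$P(W_t)\le p:=\min\big\{R^{-3},\ \exp\{-(c(k-1,v_\sigma)-3-B_2(k-1))L\}\big\}.$$

Apply Lemma 2 to the fields $\mathcal F_{I_t}$ with
$$\alpha=AR^{-a(k-1)},\qquad\delta=R^{-u-\tau},\qquad g=a(k-1)-u-5.$$
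By (4), $u\le ak-B_1$, so $g\ge4$. Also $16R^3\alpha/\delta\le R^{-g}$ once $R\ge16A$. Let $G^*$ be the event given by the lemma, and discard its complement.

We use the lemma twice. First, applied to the events $G_t^c$, it gives
$$P\Big(G^*,\ \sum_t1_{G_t^c}\ge R^\sigma/2\Big)\le e^{-\sigma L}\le R^{-u-\tau}.$$
This event is the same for all arrays, and we discard it too.

On what remains, $E_\sigma$ implies $\sum_t1_{W_t}\ge R^\sigma/2$. By the second application of the lemma, this has probability at most $pe^{-\sigma(g-3)L}$. That is at most $e^{-(\Gamma+1)L}$, because (6) gives
$$c(k-1,v_\sigma)-3-B_2(k-1)+\sigma(ak-a-u-8)\ \ge\ \Gamma+B_2-\frac{2a}{1-\omega}-a-11\ \ge\ \Gamma+1 .$$

*Step 4.* Let $G$ be the complement of everything discarded. It lies in $\mathcal F_I$ and does not depend on the array. For large $R$, we have $P(G^c)\le(J+1)R^{-u-\tau}\le R^{-u}$, and the left side of (5) is at most $Je^{-(\Gamma+1)L}\le e^{-\Gamma L}$. Only finitely many parameter values occur in the induction, so $R_0$ is finite. ∎

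*The extremal sequences.* Fix $a'>a$, $\gamma,\eta\in(0,1)$ and $\nu\in[0,1)$, and put $\phi=n^{-\nu}$. The constants $\ell_0\ge3$ and $D\ge10$ are chosen in Proposition 2. We use three sets of parameters.

| | $\ell$ | $m$ | $\zeta$ | $\delta$ | $p$ |
|---|---|---|---|---|---|
| (a) | $\ell_0$ | $1$ | $1$ | $1$ | $n^{-2}$ |
| (b) | $\lceil n^\gamma\rceil$ | $1$ | $1$ | $\sqrt{\phi/\ell}$ | $\phi/4$ |
| (c) | $\lceil n^\gamma\rceil$ | $\lfloor\ell^{1/(1+a)}\rfloor$ | $n^{-\eta}/\ell$ | $1$ | $n^{-2}$ |

Put
$$\psi(w)=\frac{a'(\ln w)^2}{2\ln2},\qquad\pi(w)=n^{-D}e^{\psi(\ell)-\psi(w)}\,1\{\ell\le w\le2n\}.$$
The construction has three stages.

1. Independently for each $j\in[N]$ and each interval of $\mathbb Z$, switch the interval *on* with probability $\pi(w)$, where $w$ is its number of points. Let $H_{tj}=1$ if $t$ lies in an interval that is on for $j$, and $H_{tj}=0$ otherwise. Then $q:=P(H_{tj}=1)\le4n^{2-D}$.

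2. Let $Q$ give mass $p$ to each of $\pm1$ and the rest to $0$. Let $Q_1$ be the mixture of $Q$, with weight $1-\delta$, and the point mass at $1$, with weight $\delta$. Put $Q_0=(Q-qQ_1)/(1-q)$. For large $n$ this is a probability, and $Q_0/Q=1+O(n^{4-D})$. Given $H$, let the $\xi_{tj}$ be independent with laws $Q_{H_{tj}}$. Each $\xi_{tj}$ then has law $Q$.

3. Independently of the above, declare each $t\in\mathbb Z$ a *slot* with probability $\zeta$. The slots are common to all $j$. Set $Z_{ij}=\xi_{tj}$, where $t$ is the last slot in $(i-m,i]$. If there is no such slot, set $Z_{ij}=0$.

In cases (a) and (b), simply $Z_{ij}=\xi_{ij}$. The sequence $Z_i=(Z_{ij})_{j\le N}$ is strictly stationary. Given the slots, the coordinates of $Z_i$ are independent and symmetric, so $Z_i$ and $-Z_i$ have the same law. For $w=n^{t+o(1)}$ in $[\ell,2n]$,
$$\ln\frac1{\pi(w)}=\Big(\frac{a'}a(t^2-\gamma^2)+o(1)\Big)\Lambda_n, \tag{7}$$
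where $\gamma$ is read as $0$ in case (a).

**Proposition 2.** *The constants $\ell_0$ and $D$ can be chosen so that, for large $n$ and every $N$:*

*(i) the sequence $(Z_i)$ has $\alpha(k)\le k^{-a}$ for all $k$, and this remains true if $H_{tj}$ is replaced by $1$ for one $j$ and all $t$;*

*(ii) A3 holds with $A=2$, and $P(Z_{ij}Z_{i'j}\neq0)\le2\phi^2$ for $i\ne i'$.*

*Proof.* (i) Fix $1\le g\le3n$. Call the times $t\le0$ the past and the times $t\ge g$ the future.

*Step 1: short pieces of intervals.* Call the slots *regular* if
$$\Big(\sum_yQ_1(y)^2/Q_0(y)\Big)^{r/2}\le n^{D_0},$$
where $r$ is the number of slots in $(-\ell,0]\cup[g,g+\ell)$.

In case (a), the sum is at most $2n^2$ and $r=2\ell_0$. In case (b), it is at most $(1+4/\ell)(1+O(n^{4-D}))$ and $r=2\ell$. In case (c), it is at most $2n^2$, and $P(r\ge r_0)\le(2n^{-\eta})^{r_0}$ for every integer $r_0$. So there is $D_0$, not depending on $D$, such that the slots are regular with probability at least $1-n^{-a-1}$.

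*Step 2: one coordinate.* Condition on regular slots and fix $j$. Among the intervals that are on and contain $0$, let $U$ be the largest number of past points. Among those that are on and contain $g$, let $U'$ be the largest number of future points. An empty maximum is $0$.

The past of $H_{\cdot j}$ is determined by $U$ and the intervals inside $(-\infty,-1]$. Its future is determined by $U'$ and the intervals inside $[g+1,\infty)$. These two families of intervals and the pair $(U,U')$ are independent.

Let $V$ and $V'$ be centered functions, of unit variance, of the $\xi_{tj}$ at the past slots and at the future slots, respectively. Put $F(u)=E(V\mid U=u)$ and $F'(u)=E(V'\mid U'=u)$. Then $EVV'=EF(U)F'(U')$, and both factors have second moment at most one.

Since $EF(U)=0$ and $P(U>0)=q$, we have $|F(0)|\le2\sqrt q$. For $0<u<\ell$, the law of the past observations given $U=u$ has a density with respect to their law given $U=0$. By regularity, this density has $L^2$ norm at most $n^{D_0}$. Hence $|F(u)|\le2n^{D_0}$, and
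$$\|F(U)1_{U<\ell}\|_2\le4n^{D_0}\sqrt q .$$
The same holds for $F'$. By the Cauchy–Schwarz inequality,
$$|EVV'|\le8n^{D_0}\sqrt q+\Big(\sum_{u,u'=\ell}^{2n}\frac{P(U=u,U'=u')^2}{P(U=u)P(U'=u')}\Big)^{1/2}.$$

Put $\bar\pi(u)=\sum_{w\ge u}\pi(w)$. Then $P(U=u)=P(U'=u)\ge\bar\pi(u)/2$. The values $u$ and $u'$ come either from one interval or from two distinct ones, so
$$P(U=u,U'=u')\le\pi(w)+\bar\pi(u)\bar\pi(u'),\qquad w:=u+u'+g-1.$$
Since $\sum_{u\ge1}\bar\pi(u)\le4n^{2-D}$, Minkowski's inequality gives
$$|EVV'|\le Cn^{D_0+1-D/2}+2\Big(\sum_{u,u'\ge\ell,\ w\le2n}\frac{\pi(w)^2}{\bar\pi(u)\bar\pi(u')}\Big)^{1/2}. \tag{8}$$

Choose $\varepsilon_0>0$ so small that
$$a'':=a'\log_2\frac1{1/2+\varepsilon_0}>a\qquad\text{and}\qquad\frac{a'}2\log_2\frac1{\varepsilon_0}\ge2a''+2 .$$
We claim that each term of the sum in (8) is at most $Cw^{-2a''-2}$, where $C$ depends only on $a$ and $a'$.

If $\min(u,u')\le\varepsilon_0w$, use $\bar\pi\ge\pi$. The term is at most
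$$e^{\psi(\min(u,u'))-\psi(w)}\le w^{-(a'/2)\log_2(1/\varepsilon_0)}.$$

Otherwise put $t=\lfloor\varepsilon_0w\rfloor$. Then $u+t\le w\le2n$, so $\bar\pi(u)\ge\varepsilon_0w\,\pi(u+t)$, and likewise for $u'$. As $\psi$ is increasing and concave on $[3,\infty)$, the term is at most
$$(\varepsilon_0w)^{-2}\exp\{2\psi((\tfrac12+\varepsilon_0)w)-2\psi(w)\}\le Cw^{-2a''-2}.$$
This proves the claim.

Each $w$ arises from at most $w$ pairs, and $w\ge\max(g,\ell)$. The last term of (8) is therefore at most $C\max(g,\ell)^{-a''}$. Choose first $\ell_0$ and then $D$ large. We obtain
$$|EVV'|\le\tfrac12\,(2\max(g,\ell))^{-a}. \tag{9}$$

*Step 3: all coordinates.* Given the slots, the coordinates are independent. By tensorization, (9) also bounds the conditional maximal correlation between the whole past and the whole future. A coordinate with $H\equiv1$ has maximal correlation zero, so it does not affect this bound.

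Let $E\in\sigma(Z_i:i\le0)$ and $E'\in\sigma(Z_i:i\ge k)$. If $k>3n$, these events are independent. Otherwise take $g=\max(1,k-m+1)$, so that $2\max(g,\ell)\ge k$.

If $k\ge m$, then $E'$ depends only on the future slots and their values. If $k<m$, which happens only in case (c), redefine $E'$ by ignoring the slots in $(-m,0]$. This changes $E'$ on an event of probability at most $\zeta m\le n^{-\eta}k^{-a}$.

The conditional probabilities of the two events given the slots now depend on disjoint sets of slots, so they are independent. Hence, for large $n$,
$$\alpha(k)\le\tfrac12k^{-a}+n^{-a-1}+n^{-\eta}k^{-a}\le k^{-a}.$$

(ii) In cases (a) and (c), both claims follow from $P(Z_{ij}\ne0)\le2n^{-2}$. In case (b), $EZ_{ij}^2=\phi/2$. Conditional independence given $H$ yields $|EZ_{ij}Z_{i'j}|\le Cq$ and $P(Z_{ij}Z_{i'j}\ne0)\le\phi^2/4+Cq$, and both claims follow. ∎

**Proposition 3.** *Let $\ell\le w\le n$ and $M=w\zeta m\delta$. Suppose that $N\pi(w)\to\infty$ and $M/(m+\sqrt{n\phi})\to\infty$. Then, with probability tending to one, some $j$ satisfies*
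$$\sum_{i=1}^nZ_{ij}\ge M/3,\qquad\sum_{i=1}^n|Z_{ij}|\le3M+n\phi .$$

*Proof.* For each $j$, the probability that $[1,w]$ is the only interval that is on and meets $(-n,n]$ is at least $\pi(w)/2$. So such a $j$ exists with probability tending to one. Condition on $H$ and take the first one.

For $m\le i\le w$, there is a slot in $(i-m,i]$ with probability $1-(1-\zeta)^m\ge\zeta m/2$. The law $Q_1$ has mean $\delta$, and $Q_0$ has mean $O(q)$. Since $w/m\to\infty$, the first sum has mean at least $(1/2-o(1))M$. The second sum has mean at most $2M+3np\le2M+n\phi$.

Terms at distance $m$ or more are conditionally independent. Both variances are therefore at most $2m(2M+3np)\le C(mM+n\phi)=o(M^2)$. Chebyshev's inequality completes the proof. ∎

## Appendix B: Main proofs

**Proof of Theorem 1.** We may assume that $v\le1$. Fix $v'\in(v(\theta),v)$. Put $f_1(s)=\max\{s/(1+a),(s-\nu)/2\}$ and
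$$\Theta=\min\{t^2-s^2:\ 0\le s\le t\le1,\ f_1(s)+t-s\ge v'\}.$$

We first show that $\Theta>\theta$. Suppose that $0\le s\le t\le1$ and $t^2-s^2\le\theta$, and put $s_*=\sqrt{1-\theta}$. For $s\le s_*$, the quantity $f_1(s)+t-s$ is at most $f_1(s)-s+\sqrt{s^2+\theta}$, which is convex in $s$. For $s\ge s_*$, it is at most $f_1(s)+1-s$, which is decreasing. In both cases it is at most
$$\max\{\sqrt\theta,\ f_1(s_*)+1-s_*\}=v(\theta)<v'.$$
So $(s,t)$ is not feasible, and $\Theta>\theta$.

Fix a large $J$, and let $R=\lceil n^{1/J}\rceil$. Extend the sample to length $R^J$ by constants, with $Z_{ij}=0$ for $i>n$. Round each $Z_{ij}$ towards zero to a multiple of $1/n$. This changes every partial sum by at most $1$.

By Lemma 3 if $\nu=0$, and by A3 if $\nu>0$, the rounded sums satisfy the hypotheses of Proposition 1 for large $n$, with $k_0=0$ and $f(s)=Jf_1(s/J)$. Apply it at level $J$ with threshold $R^{v'J}$ and
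$$u=((a+1)v'-1)J-2B_1,$$
which is nonnegative for large $J$.

We have $c(J,v'J)=\frac a2J^2\Theta$ and $\frac a2J^2L\sim\Lambda_n$. Also $R^{v'J}<n^v-1$ for large $n$. The event $G$ is common to all $j$, so
$$P\Big(\max_j|S_j|\ge n^v\Big)\le n^{1-(a+1)v'+2B_1/J}+N\exp\{-(\Theta-C/J)\Lambda_n\},$$
where $C$ depends only on $a$. Choose $v'$ close to $v$, and then $J$ large. The first term is at most $n^{1-(a+1)v+\varepsilon/2}$. By A4, the second is smaller than every power of $n$. ∎

**Proof of Theorem 2.** Proposition 2 verifies A1 and A3, and A2 holds by symmetry.

(i) Since $v(\theta)>(1-\nu)/2$, we may assume that $v>(1-\nu)/2$. We choose the construction according to the term that attains the maximum in (2).

- For the first term, use (a) with $w=\lceil n^t\rceil$ and $v<t<\sqrt\theta$. Then $M=w$.
- For the second, use (b) with $w=n$ and $\gamma$ slightly above $\sqrt{1-\theta}$. Then $M\sim n^{1-(\nu+\gamma)/2}$.
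- For the third, use (c) with the same $w$ and $\gamma$, and with a small $\eta<1-\gamma$. Then $M\sim n^{1-\eta-a\gamma/(a+1)}$ and $M/m\to\infty$.

In each case $M/n^v\to\infty$. By (7), $N\pi(w)\to\infty$ when $a'$ is close enough to $a$. Proposition 3 gives the result.

(ii) Use (a) with $w=n$, in the same way. ∎

**Proof of Theorem 3.** We first check that
$$\kappa(\theta)=1-\nu-v(\theta). \tag{10}$$
Put $s=\sqrt{1-\theta}$. If $s\ge(a-3)/(a-1)$, the bound on $\nu$ in H5 shows that the third term of (2) is at most the second. Otherwise $s\le a/(a+1)$, so the third term is at most $1-s^2\le\sqrt\theta$. The third term can therefore be dropped, and (10) follows.

*Truncation.* Fix a small $\eta>0$, and put $\tilde\epsilon_i=\epsilon_i1\{|\epsilon_i|\le n^\eta\}$. By H2, $\tilde\epsilon_i=\epsilon_i$ for all $i\le n$ outside an event of probability $O(n^{-2})$.

Put $L_{qi}(x)=K_i(x)(\beta(\chi_i,x)/h)^q$ for $q\in\{0,1,2\}$. By H3 and H4,
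$$|L_{qi}(x)|\le C1\{d(\chi_i,x)\le h\},\qquad|L_{qi}(x)-L_{qi}(x')|\le C\,d(x,x')/h\quad\text{if }d(x,x')\le h. \tag{11}$$
Since $E(\epsilon_i\mid\chi_i)=0$, H2 also gives $|EL_{qi}(x)\tilde\epsilon_i|\le Cn^{-2}$.

*Sums on a net.* Take a minimal $h/n$-net of $S$. At each of its points $x$, consider the variables $L_{qi}(x)$ for $q\le2$, and $n^{-\eta}L_{qi}(x)\tilde\epsilon_i$ for $q\le1$. After centering and division by a constant, they satisfy A1, A2 and A4.

If $\nu>0$, their variances are at most $C\phi$, and their covariances at lag $k$ are at most $C\min(\phi^{3/2},k^{-a})$. Splitting at $k=\phi^{-1/2}$ and using $a>3$, we see that the covariances sum to $O(\phi)$. So A3 holds with any exponent slightly smaller than $\nu$.

The right side of (2) is continuous in $\nu$, so Theorem 1 applies with $v=v(\theta)+\eta$. Its bound is summable in $n$, because $v(\theta)\ge(1-\nu)/2\ge2/(a+1)$.

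*Passage to $S$.* By (11), moving from a net point to a point within distance $h/n$ changes each of the sums $\sum_iL_{qi}$ and $\sum_iL_{qi}\tilde\epsilon_i$, and its mean, by at most $Cn^\eta$. Put $T(x)=(n\phi)^{-1}\sum_iK_i(x)z_i(x)\epsilon_i$. By (10), outside events whose probabilities are summable,
$$\sup_{x\in S}\big(\|\hat M(x)-E\hat M(x)\|+\|T(x)\|\big)\le n^{-\kappa(\theta)+3\eta}.$$
For $3\eta<\kappa(\theta)$, H5 and H6 then give $\hat M_{11}(x)\le C$ and $\|\hat M(x)^{-1}\|\le2/\lambda_n$.

The estimator (1) equals $\sum_iw_i\varphi(Y_i)$, with weights $w_i=(1,0)\hat M^{-1}z_iK_i/(n\phi)$. These weights sum to one and vanish when $d(\chi_i,x)>h$. By the Cauchy–Schwarz inequality,
$$\sum_i|w_i|\le\big(\hat M_{11}(\hat M^{-1})_{11}\big)^{1/2}\le C\lambda_n^{-1/2}.$$
Thus, by H2,
$$|\hat m_\varphi(x)-m_\varphi(x)|\le C\lambda_n^{-1/2}h^b+2\lambda_n^{-1}\|T(x)\| .$$
Taking $4\eta<\min(\varepsilon,\kappa(\theta))$ proves the theorem. ∎

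**Proof of Theorem 4.** Let $N=\lceil e^{\theta\Lambda_n}\rceil$. If $\theta<(1-\nu)^2$, take $(Z_i)$ and $M$ from the proof of Theorem 2(i), with $v$ between $\max\{v(\theta)-\varepsilon,(1-\nu)/2\}$ and $v(\theta)$. If $\theta>(1-\nu)^2$, use construction (a) with $M=w=\lceil n\phi\rceil$. Proposition 3 applies in both cases.

*The model.* Let $\epsilon_i$ be independent symmetric signs. Let $B_i$ be independent variables equal to $0,1,2$ with probabilities $1-\phi/2,\phi/4,\phi/4$. Take the three sequences $Z$, $\epsilon$ and $B$ to be independent. Let $e_0,\dots,e_N\in C[0,1]$ be tent functions of height one with disjoint supports. Set $Y_i=\epsilon_i$, let $\varphi$ be the identity, and define
$$\chi_i=\begin{cases}-\frac{3h}5\sum_{j=1}^N1\{\epsilon_iZ_{ij}\ne1\}\,e_j,&B_i=0,\\ 0,&B_i=1,\\ \frac{4h}5e_0,&B_i=2,\end{cases}\qquad S=\Big\{x_j=\frac{3h}5e_j:\ j\in[N]\Big\}.$$

Since $Z_i$ is symmetric, $\epsilon_i$ is independent of $\chi_i$. Hence $m_\varphi=0$. Adjoining independent i.i.d. variables does not increase mixing coefficients, so H1 holds by Proposition 2.

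The distance $d(\chi_i,x_j)$ takes three values:

- $3h/5$, if $B_i=1$, or if $B_i=0$ and $\epsilon_iZ_{ij}=1$;
- $4h/5$, if $B_i=2$;
- $6h/5$ otherwise.

Each of the first two has probability between $\phi/4$ and $\phi$. This gives H6 with a constant $\lambda_n$, and the first part of H5. Proposition 2(ii) gives $\phi^2/4\le\Psi_{x_j,i,i'}(h)\le C\phi^2$ for $i\ne i'$. The other assumptions are immediate.

*The estimator.* Only two distances receive positive weight, so the fitted line passes through the two group means. Thus
$$\hat m_\varphi(x_j)=4\bar Y_{1j}-3\bar Y_2,$$
where $\bar Y_{1j}$ and $\bar Y_2$ average the responses at distances $3h/5$ and $4h/5$. The second mean does not depend on $j$ and is $O_p((n\phi)^{-1/2})$.

Condition on $Z$, and take the index $j$ from Proposition 3. The numerator of $\bar Y_{1j}$ has conditional mean $\frac12(1-\phi/2)\sum_iZ_{ij}\ge M/12$. The denominator has conditional mean at most $2(M+n\phi)$. Both have conditional variance at most $2(M+n\phi)=o(M^2)$.

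So $\bar Y_{1j}\ge c\min\{1,M/(n\phi)\}$ with probability tending to one. This dominates $\bar Y_2$, because $M/\sqrt{n\phi}\to\infty$. Together with (10), it gives both bounds. ∎

**Proof of Theorem 5.** (i) Fix $0<\gamma<\sqrt{1-\theta}$ and a large $J$. Let $R=\lceil n^{1/J}\rceil$, $k_0=\lfloor\gamma J\rfloor$ and $\ell=R^{k_0}$. For a complete block $B$, let $W_{Bj}$ indicate that the $j$-th coordinate of the block mean differs from $\mu_j$ by more than
$$z=C\ell^{\omega-1}\sqrt{\ln n}.$$
By Lemma 3 and Markov's inequality, $EW_{Bj}\le1/4$ for a suitable $C$.

Extend the sample to length $R^J$ by constants. Put $S_{I,j}=\ell\sum_{B\subseteq I}(W_{Bj}-EW_{Bj})$, where the sum runs over the complete blocks of the original sample. The sequence of blocks also satisfies A1. By Lemma 3, these arrays satisfy the hypotheses of Proposition 1 with $f(s)=k_0+\omega(s-k_0)$.

If $|\tilde\mu_j-\mu_j|>z$, at least half of the $W_{Bj}$ equal one. Then $S_{[R^J],j}\ge n/8>R^{J-1}$. By (3),
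$$c(J,J-1)\ge c(J,J)-CJ=\frac a2(J^2-k_0^2)-CJ.$$
Proposition 1 with $u=1$ now gives
$$P(\|\tilde\mu-\mu\|_\infty>z)\le R^{-1}+N\exp\{-(1-\gamma^2-C/J)\Lambda_n\}.$$
Choose $\gamma$ close to $\sqrt{1-\theta}$, and then $J$ large.

(ii) Take $\nu=0$. For $\theta<1$, use construction (b) if $a\ge1$ and construction (c) if $a<1$, with $\gamma$ slightly above $\sqrt{1-\theta}$ and $\eta$ small. For $\theta>1$, use construction (a). By (7), $N\pi(2n)\to\infty$ when $a'$ is close enough to $a$.

Let $P_0$ be the law of the construction. Its mean vector is zero. Let $P_j$ be the law obtained by setting $H_{tj}=1$ for all $t$. By Proposition 2(i), all these stationary laws satisfy A1. Under $P_j$,
$$\mu_j=\delta(1-(1-\zeta)^m)\ge\Delta:=\zeta m\delta/2 .$$

The sample depends on $H$ only through its restriction to $(-n,n]$. Let $T$ count the coordinates that are identically one on this window. Under $P_0$, $T$ is binomial with parameters $N$ and $q'\ge\pi(2n)$.

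On this window, the law of $H$ under $N^{-1}\sum_jP_j$ has density $T/(Nq')$ with respect to its law under $P_0$. The variance of this density is at most $1/(Nq')\to0$. So the total variation distance between the two laws of the sample tends to zero.

Consequently, either $P_0(\|\hat\mu\|_\infty\ge\Delta/2)\ge1/2$, or $P_j(\|\hat\mu\|_\infty<\Delta/2)\ge1/2-o(1)$ for some $j$. On each of these events the error is at least $\Delta/2$.

Finally, $\Delta$ has order $n^{-\gamma/2}$ in case (b) and order $n^{-\eta-a\gamma/(a+1)}$ in case (c), and $\Delta=1/2$ in case (a). These are the stated thresholds. ∎

## Appendix C: Notes on previous studies

*Assumptions.* Matsuoka and Torrent (2026) use geometric mixing in their uniform theorem so that they can choose $a$ as large as the covering number requires. Theorem 3 keeps one fixed $a>3$ and admits entropies of order $(\ln n)^2$. It needs only $E(\epsilon_i\mid\chi_i)=0$, so lagged responses may enter later covariates. Their lower bound on $\Psi_{x,i,j}$ serves to control the expected denominator of the estimator. We assume the eigenvalue condition H6 instead.

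Theorem 3 does not contain their uniform theorem. They also allow kernels with a jump at $1$ and a wider range of bandwidths, and their bound has a logarithmic factor where ours has $n^\varepsilon$. None of their results is used in our proofs.

*The source of slower rates.* Their upper bounds deteriorate when $\Psi_{x,i,j}(h)$ is of smaller order than $\phi^2$. Theorem 4 supplies a lower bound, which comes from a different mechanism. In its models, $\Psi_{x,i,j}(h)$ has order $\phi^2$ at every lag. The loss is caused by long episodes that have probability of order $\exp\{-c(\ln n)^2\}$ at each point of $S$. Such episodes are negligible at a single point, but one of them occurs once the entropy of $S$ is a sufficiently large multiple of $(\ln n)^2$.
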